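# The Least Number of Control Updates for Performance-Barrier Control of a Class of Strongly Unstable Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance-barrier event-triggered control (P-ETC) saves control updates by asking only that a backstepping Lyapunov function stay below a decaying exponential. We determine, up to constant factors, how few updates any controller can use while the backstepping target state obeys such a barrier. The plant is a reaction-diffusion PDE with a fixed positive reaction profile, a large reaction-to-diffusion ratio $\Lambda$, and a Robin coefficient of order $\Lambda$ that meets the standing assumption of P-ETC. Let the target state be allowed an overshoot $M\ge1$, and put $\mu=1+\ln M$. For the decay rates used in P-ETC, the least number of zero-order-hold updates that suffices for every initial state has order
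$$\frac{\Lambda^2}{\mu(\mu+\ln\Lambda)^2}+\sqrt\Lambda .$$
Without overshoot this is $\Lambda^2/\ln^2\Lambda$, although the number of unstable modes has order $\sqrt\Lambda$. The lower bound allows arbitrary held values and update times, so no redesign of the trigger or the feedback law can beat it. The upper bound is attained by a finite schedule computed from the exact model and initial state.

## 1. Introduction

### 1.1 The State of the Art

An event-triggered controller holds its input constant until a condition on the state calls for a new value. For boundary control of reaction-diffusion PDEs, the backstepping law has been implemented with sufficiently fast sampling [3], static triggers [4], and dynamic triggers [5]. An observer-based theory for abstract linear systems is developed in [8].

Rathnayake, Diagne, Cortés and Krstic [1] brought the *performance barrier* of Ong and Cortés [2] to this setting. Their Lyapunov function may rise, provided that it remains below a prescribed exponential. They give continuous-time, periodic and self-triggered designs (P-CETC, P-PETC and P-STC). In their simulations, the barrier lengthens average dwell-times by a factor of up to about twenty. The method has since been extended to traffic flow [6] and to output feedback for hyperbolic systems [7]. These works prove that particular triggers meet the barrier. They leave open how many updates the barrier itself requires.

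For finite-dimensional plants, there are limits on information rates [9] and on the sampling rate needed for a given $\ell_2$ gain [10]. Near-optimal schedules for a fixed gain are computed in [11]. We know of no earlier sharp bound on the number of updates for a PDE under a performance barrier.

### 1.2 Contributions

We keep the plant and the backstepping transformation of [1], and free both the update times and the held values. All results are under Assumption 1 below, which in particular requires a large ratio $\Lambda$ of reaction to diffusion.

The first contribution is a construction. From every initial state, $O(\Lambda^2/\ln^2\Lambda)$ updates in total keep the target state below the barrier forever, with no overshoot (Theorem 1).

The second is a matching lower bound. From a suitable initial state, any held input that merely keeps the norm of the target state from exceeding its initial value needs this many updates, up to a constant factor, within a bounded number of diffusion times. The same is true for polynomial holds of any fixed degree (Theorem 2).

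The third is the full trade-off with overshoot. If the barrier is raised by a factor $M$, the optimal worst-case count has order
$$\frac{\Lambda^2}{(1+\ln M)(1+\ln M+\ln\Lambda)^2}+\sqrt\Lambda, \tag{1}$$
uniformly in $M\ge1$ (Theorem 3). In [1], the factor $M$ is set by the initial value of the dynamic variable of the trigger.

The lower bound comes from a spectral gap. A bound on the target state forces a function built from the Laplace transform of the input to be very small on a wide frequency band. For a held input this function is an exponential sum with one term per update, and a short sum cannot have such a gap. The inequality that we prove for this purpose is related to the pointwise Remez and Nikolskii inequalities of Borwein and Erdélyi [12,13]. Its proof combines the classical comparison of Toeplitz and circulant matrices [14] with Mahler's inequality [15].

The construction uses the bang-bang solution of the Markov moment problem [16] and the known cost of null controls for the heat equation [17].

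### 1.3 Organization

Section 2 describes the plant, the inputs and the barrier. Section 3 proves the bounds. Section 4 illustrates them, and Section 5 concludes.

### 1.4 Notation

We write $u[t]=u(\cdot,t)$, $\|\cdot\|$ for the $L^2(0,1)$ norm, and $\langle f,g\rangle=\int_0^1fg$. The set $\mathbb N$ includes zero. A hat denotes the Laplace transform in time, and $\operatorname{osc}_I f=\sup_If-\inf_If$. Complex powers use the principal branch.

Positive constants $c,C$ may change from line to line. They depend only on $r$ and $Q$ in Assumption 1 and, in Section 3.3, on the degree of the hold. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. Backstepping Control and Held Inputs

The plant in [1] is $u_t=\varepsilon u_{xx}+\lambda(x)u$. We measure time in units of $1/\varepsilon$ and set $\Lambda=\lambda_{\max}/\varepsilon$ and $r=\lambda/\lambda_{\max}$. The system becomes
$$
\begin{aligned}
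u_t&=u_{xx}+\Lambda r(x)u,\qquad 0<x<1,\\
\theta_1u_x(0,t)&=-\theta_2u(0,t),\\
u_x(1,t)+qu(1,t)&=U(t),
\end{aligned}\tag{2}
$$
where $(\theta_1,\theta_2)$ is $(1,0)$ or $(0,1)$. For $u[0]\in L^2(0,1)$ and locally bounded $U$, we use the unique weak solution, which is continuous in time with values in $L^2(0,1)$.

**Assumption 1.** The profile $r\in C^2([0,1])$ is fixed, with $\max r=1$ and $r_0=\min r>0$. For a fixed $Q$,
$$\frac{\Lambda+\theta_1}{2}<q\le Q\Lambda .$$
Moreover $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is sufficiently large and depends on the same data as $c$ and $C$.

The lower bound on $q$ is Assumption 1 of [1]. We impose our Assumption 1 throughout.

### 2.1 The Backstepping Transformation

As in [1], let $(\mathcal Tf)(x)=f(x)-\int_0^xK(x,y)f(y)\,dy$, where
$$K_{xx}-K_{yy}=\Lambda r(y)K,\qquad \theta_1K_y(x,0)=-\theta_2K(x,0),\qquad K(x,x)=-\frac\Lambda2\int_0^xr .$$
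The operator $\mathcal T$ is boundedly invertible on $L^2(0,1)$. Put
$$\wp=q-\frac\Lambda2\int_0^1r>\frac{\theta_1}2,\qquad k(y)=\wp K(1,y)+K_x(1,y).$$
If $f\in H^2(0,1)$ satisfies the left boundary condition, then $f$ and $\mathcal Tf$ have the same Cauchy data at $0$. Integration by parts gives
$$
\begin{aligned}
(\mathcal Tf)''&=\mathcal T(f''+\Lambda rf),\\
(\mathcal Tf)'(1)+\wp(\mathcal Tf)(1)&=f'(1)+qf(1)-\langle k,f\rangle .
\end{aligned}\tag{3}
$$
Define $\tilde k\in L^2(0,1)$ by $\langle\tilde k,\mathcal Tf\rangle=\langle k,f\rangle$. For any input, the *target state* $w[t]=\mathcal Tu[t]$ satisfies
$$w_t=w_{xx},\qquad \theta_1w_x(0,t)=-\theta_2w(0,t),\qquad w_x(1,t)+\wp w(1,t)=d(t), \tag{4}$$
where $d(t)=U(t)-\langle\tilde k,w[t]\rangle$ is the *holding error*.

### 2.2 Held Inputs and the Performance Barrier

A *held input of degree $p$* has update times $0=t_0<t_1<\cdots$, finitely many in each bounded interval. Between updates, and after the last one if there is one, it is a real polynomial of degree at most $p$. We count $t_0$ as an update. The case $p=0$ is the zero-order hold (ZOH). We place no restriction on how the times and values are chosen.

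The three designs of [1] use a ZOH and guarantee
$$\frac B2\|w[t]\|^2+m(t)\le e^{-b^*t}\Big(\frac B2\|w[0]\|^2+m(0)\Big), \tag{5}$$
where $B>0$ and $m(t)>0$ is the dynamic variable of the trigger. Their formula for the rate gives $0<b^*<1/2$ in our time unit. For $w[0]\ne0$, (5) therefore implies
$$\|w[t]\|\le Me^{-bt}\|w[0]\|,\qquad t\ge0, \tag{6}$$
with $b=b^*/2<1/4$ and $M^2=1+2m(0)/(B\|w[0]\|^2)$.

We take (6) as the specification, since it does not refer to any particular trigger. For $M\ge1$, write
$$\mu=1+\ln M,\qquad \mathcal N(\mu)=\frac{\Lambda^2}{\mu(\mu+\ln\Lambda)^2}. \tag{7}$$

## 3. The Number of Updates under a Performance Barrier

After some frequency-domain estimates, we prove the upper bound. We then prove the lower bound, using the upper bound to localize it in time.

### 3.1 Preliminaries

For $s\in\mathbb C$, let $\phi_s$ solve
$$\phi''+\Lambda r\phi=s\phi,\qquad \phi(0)=\theta_1,\qquad\phi'(0)=\theta_2 .$$
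Let $\chi_s(x)=\cosh(\sqrt sx)$ if $\theta_1=1$, and $\chi_s(x)=\sinh(\sqrt sx)/\sqrt s$ otherwise. Define
$$D(s)=\phi_s'(1)+q\phi_s(1),\qquad D_0(s)=\chi_s'(1)+\wp\chi_s(1).$$
By (3),
$$\mathcal T\phi_s=\chi_s,\qquad \langle\tilde k,\chi_s\rangle=D(s)-D_0(s). \tag{8}$$

The zeros of $D$ are the open-loop eigenvalues $s_0>s_1>\cdots$. By the min-max principle,
$$r_0\Lambda-\pi^2(n+1)^2\le s_n\le\Lambda-\pi^2n^2. \tag{9}$$
The function $D$ is entire of order at most $1/2$ and has only real zeros. Its Hadamard product shows that $|D(\sigma+i\omega)|\ge|D(\sigma)|$ for real $\sigma,\omega$.

If $u[0]=0$ and $U$ grows at most exponentially, then for large $\operatorname{Re}s$,
$$\hat w(s)=\frac{\hat U(s)}{D(s)}\chi_s,\qquad \hat d(s)=\frac{D_0(s)}{D(s)}\hat U(s). \tag{10}$$

**Lemma 1.** *Every interval $[a,a+1]\subset[-2,r_0\Lambda/4]$ contains a point $\sigma$ with $D(\sigma)\ne0$ such that the following hold for $s=\sigma+i\omega$.*

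*(i) If $\sigma\ge1$ and $\sigma\le|\omega|\le\Lambda^2$, then*
$$\frac{|D(s)|}{|D(\sigma)|\,\|\chi_s\|}\le C\omega^2\exp\Big(-c\min\big\{|\omega|^{1/2},\Lambda|\omega|^{-1/2}\big\}\Big). \tag{11}$$

*(ii) If $\sigma\le-1$, then*
$$\Big|\frac{D_0(s)}{D(s)}\Big|\le
\begin{cases}Ce^{2\sqrt\Lambda}&\text{for all }\omega,\\ Ce^{\Lambda/(2\sqrt{|\omega|})}&\text{for }|\omega|\ge\Lambda.\end{cases}\tag{12}$$

**Proof.** *Step 1: an approximation of $D$.* We use the Liouville–Green method [18]. For $\operatorname{Re}s\le r_0\Lambda/2$, set
$$\nu(x)=(\Lambda r(x)-s)^{1/2},\qquad \varrho=(\Lambda+|s|)^{1/2},\qquad \Theta(x)=\int_0^x\nu-\frac{\theta_2\pi}2 .$$
Then $|\nu|\asymp\varrho$, and $\operatorname{Im}\nu$ has constant sign. Put
$$g(s)=|\operatorname{Im}\Theta(1)|=\int_0^1\operatorname{Re}\sqrt{s-\Lambda r(x)}\,dx .$$

The functions $y_1=\nu^{-1/2}\cos\Theta$ and $y_2=\nu^{-1/2}\sin\Theta$ have Wronskian one. They solve $y''+\nu^2y=\beta y$, where $\beta=\nu^{1/2}(\nu^{-1/2})''$. Both $\beta$ and $\nu'/\nu$ are bounded by $C$.

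The function $y=\nu(0)^{\theta_2-1/2}\phi_s$ has the Cauchy data of $y_1+\alpha y_2$, with $\alpha=\theta_1\nu'(0)/(2\nu(0)^2)=O(1/\varrho)$. Hence
$$y(x)=y_1(x)+\alpha y_2(x)-\int_0^x\frac{\sin(\Theta(x)-\Theta(\xi))}{\nu(x)^{1/2}\nu(\xi)^{1/2}}\beta(\xi)y(\xi)\,d\xi .$$
Gronwall's inequality, applied to $|\nu^{1/2}y|e^{-|\operatorname{Im}\Theta|}$, gives
$$|\phi_s(x)|\le C\varrho^{-\theta_2}e^{|\operatorname{Im}\Theta(x)|}. \tag{13}$$
We substitute this bound into the integral equation and its derivative. Since $q\asymp\Lambda$, we obtain
$$
\begin{aligned}
P(s)&:=q^{-1}\nu(0)^{\theta_2-1/2}\nu(1)^{1/2}D(s)\\
&=\cos\Theta(1)-\frac{\nu(1)}q\sin\Theta(1)+O\big(\Lambda^{-1/2}e^{g(s)}\big).
\end{aligned}\tag{14}
$$
The function $P$ is analytic, and $|D|\asymp q\varrho^{-\theta_2}|P|$.

*Step 2: the choice of $\sigma$.* Since $|\partial_s\Theta(1)|\le C\Lambda^{-1/2}$, the function $g$ varies by $O(1)$ on discs of radius $\sqrt\Lambda$. Cauchy's estimate on these discs gives
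$$|P'(s)|\le C\Lambda^{-1/2}e^{g(s)}\qquad(\operatorname{Re}s\le r_0\Lambda/4,\ |s|\le2\Lambda^2).$$
On the discs centered in $[-2,r_0\Lambda/4]$, we have $P-\cos\Theta(1)=O(\Lambda^{-1/2})$. On that segment, therefore,
$$P'=-\partial_s\Theta(1)\sin\Theta(1)+O(1/\Lambda),\qquad |\partial_s\Theta(1)|\ge c\Lambda^{-1/2}.$$
If the real function $P$ satisfies $|P|\le1/2$ throughout $[a,a+1]$, then $|P'|\ge c\Lambda^{-1/2}$ there. Whether or not this is so, some $\sigma\in[a,a+1]$ satisfies $|P(\sigma)|\ge c\Lambda^{-1/2}$. Fix such a point.

*Step 3: the estimates.* For $\omega\neq0$, let
$$\delta(s)=\operatorname{Re}\sqrt s-g(s)=\frac12\int_0^1\!\int_0^{\Lambda r(x)}\operatorname{Re}\,(s-\xi)^{-1/2}\,d\xi\,dx. \tag{15}$$
The integrand is positive and at most $|\omega|^{-1/2}$.

In case (i), the integrand is at least $c|\omega|^{-1/2}$ for $\xi\le\min\{|\omega|,r_0\Lambda\}$, because $|\sigma-\xi|\le|\omega|$ there. Thus
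$$\delta(s)\ge c\min\{|\omega|^{1/2},\Lambda|\omega|^{-1/2}\}.$$
Both $g$ and $\varrho$ increase with $|\omega|$. Integrating the bound on $P'$ from $\sigma$ to $s$ gives $|D(s)|\le C|\omega||D(\sigma)|e^{g(s)}$. Also $|\chi_s(x)|\ge|s|^{-1/2}\sinh(x\operatorname{Re}\sqrt s)$, so $\|\chi_s\|\ge c|\omega|^{-1}e^{\operatorname{Re}\sqrt s}$. These bounds prove (11).

In case (ii), the explicit form of $\chi_s$ gives
$$|D_0(s)|\le|s|^{-\theta_2/2}(q+|s|^{1/2})e^{\operatorname{Re}\sqrt s}.$$
For $|\omega|\le\Lambda$, the claim follows from $|D(s)|\ge|D(\sigma)|\ge c$.

For $\omega\ge\Lambda$, we have $g(s)\ge c\sqrt\Lambda$ and $\operatorname{Re}(i\nu)>0$. The term $\frac12(1+i\nu(1)/q)e^{i\Theta(1)}$ therefore dominates (14), and $|D(s)|\ge c\varrho^{-\theta_2}(q+\varrho)e^{g(s)}$. Hence $|D_0/D|\le Ce^{\delta(s)}$, and (15) gives (12). Negative $\omega$ follows by conjugation. □

The next lemma shows that the feedback gain has polynomial size in the target coordinates. Put $\psi_\omega(x)=\cos(\omega x-\theta_2\pi/2)$ and $\mathcal H=\{f\in H^1(0,1):\theta_2f(0)=0\}$.

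**Lemma 2.** *For $\omega\ge0$ and $f\in\mathcal H$,*
$$|\langle\tilde k,\psi_\omega\rangle|\le C\Lambda\min\{1,\Lambda/\omega\},\qquad \|\tilde k\|\le C\Lambda^{3/2},\qquad|\langle\tilde k,f\rangle|\le C\Lambda\|f\|_{H^1}.$$

**Proof.** By continuity, it is enough to prove the first bound for $\omega>0$. Let $y=\omega^{\theta_2}\phi_{-\omega^2}$. Then $\mathcal Ty=\psi_\omega$, and $|y|\le C$ by (13). By (3) and variation of constants,
$$\langle\tilde k,\psi_\omega\rangle=(y-\psi_\omega)'(1)+q(y-\psi_\omega)(1)+\frac\Lambda2\psi_\omega(1)\int_0^1r,$$
$$(y-\psi_\omega)(x)=-\frac\Lambda\omega\int_0^x\sin(\omega(x-\xi))r(\xi)y(\xi)\,d\xi .$$
All three terms in the first line are thus $O(\Lambda)$. Moreover $y-\psi_\omega=O(\Lambda/\omega)$, so
$$(y-\psi_\omega)'(1)=-\Lambda\int_0^1\cos(\omega(1-\xi))\psi_\omega(\xi)r(\xi)\,d\xi+O(\Lambda^2/\omega).$$
Now $2\cos(\omega(1-\xi))\psi_\omega(\xi)=\psi_\omega(1)+\psi_\omega(2\xi-1)$. The first summand cancels $\frac\Lambda2\psi_\omega(1)\int r$. The second integrates against $r$ to $O(1/\omega)$. This proves the first bound.

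The other two follow by expansion in the orthogonal basis $\{\psi_\omega:\omega\in\pi(\mathbb N+\theta_2/2)\}$. In that basis, the coefficients of $f\in\mathcal H$ have absolute sum at most $C\|f\|_{H^1}$. □

### 3.2 An Upper Bound

Let $z$ solve (4) with $d=0$ and $z[0]=w[0]$. Then
$$z[t]=\sum_{n\in\mathbb N}a_ne^{-\omega_n^2t}\frac{\psi_{\omega_n}}{\|\psi_{\omega_n}\|},\qquad n\pi<\omega_n<(n+1)\pi,\qquad\|\psi_{\omega_n}\|^2\ge\frac12 .$$
We have $\omega_0^2\ge2/5$. Indeed, $\omega_0\tan\omega_0=\wp>1/2$ if $\theta_1=1$, and $\omega_0>\pi/2$ otherwise. The energy $\mathcal E(f)=\|f'\|^2+\wp f(1)^2$ satisfies $\mathcal E(f)\ge\frac25\|f\|^2$ and $\mathcal E(f)\ge\frac12f(1)^2$ on $\mathcal H$.

Define
$$F(t)=\int_0^t\mathcal E(z[\tau])\,d\tau=\frac12\sum_na_n^2(1-e^{-2\omega_n^2t}),\qquad G(t)=\int_0^te^{\tau/2}d(\tau)^2\,d\tau .$$
The function $F$ is increasing and concave, and
$$\tfrac14\min\{t,1\}\|w[0]\|^2\le F(t)\le\tfrac12\|w[0]\|^2,\qquad\|z[t]-w[0]\|^2\le2F(t). \tag{16}$$
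Lemma 2, the Cauchy–Schwarz inequality and $\sum_n\omega_n^2e^{-\omega_n^2t}\le Ct^{-3/2}$ give
$$\Big|\frac d{dt}\langle\tilde k,z[t]\rangle\Big|^2\le C\Lambda^2t^{-3/2}\mathcal E(z[t/2]). \tag{17}$$

Every solution of (4) satisfies
$$\frac d{dt}\|w\|^2=-2\mathcal E(w)+2d\,w(1,t)\le-\frac12\|w\|^2-\frac14\mathcal E(w)+4d^2 .$$
We apply this first to $w-z$. We then apply it to $w$, using $\mathcal E(w)\ge\frac12\mathcal E(z)-\mathcal E(w-z)$. The results are
$$e^{t/2}\|w[t]-z[t]\|^2+\frac14\int_0^te^{\tau/2}\mathcal E(w-z)\,d\tau\le4G(t), \tag{18}$$
$$e^{t/2}\|w[t]\|^2\le\|w[0]\|^2-\tfrac18F(t)+8G(t). \tag{19}$$

Theorem 1 needs two more lemmas. Lemma 3 supplies a reference trajectory that reaches zero quickly, and Lemma 4 replaces its input by a ZOH input.

**Lemma 3.** *There is an absolute constant $A_1$ with the following property. Let $\|w[0]\|=1$, $M\ge1$ and $T_1=A_1/\mu$. Then the heat equation with the left boundary condition of (4) has a solution $w^*$, smooth on $[0,1]\times(0,\infty)$, such that $w^*=z$ for $t\le T_1$, $w^*=0$ for $t\ge2T_1$, and*
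$$e^{t/4}\|w^*[t]\|_{C^3([0,1])}\le\tfrac12M^{1/100}\qquad(t\ge T_1). \tag{20}$$

**Proof.** We use the following result [17]. For $0<h\le1$, any initial state of the Dirichlet heat equation on $(-3,3)$ can be steered to zero in time $h$ by a source supported in $(2,3)$. The $L^2$ norm of the source is at most $e^{C/h}$ times that of the initial state.

The series for $z$ defines an even or odd solution on $\mathbb R\times(0,\infty)$, with $|z|\le C(1+t^{-1/4})e^{-2t/5}$. Let $h=\min\{T_1,1\}$. Follow $z$ until $T_1$, and then steer its restriction to $(-3,3)$ to zero in time $h$. Continue by zero, and let $w^*$ be the part of the result that has the parity of $z$.

On $(-2,2)\times(0,\infty)$, the function $w^*$ solves the homogeneous heat equation in distributions, so it is smooth. For $t\ge T_1-h/2$, its $L^2(-2,2)$ norm is at most $Ce^{C/h-2T_1/5}$. Interior derivative estimates on parabolic cylinders of radius $\sqrt h/2$ cost only a power of $1/h$. Since $w^*=0$ after $T_1+1$, the left side of (20) is at most
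$$\exp\big(C_1+C_1/T_1-3T_1/20\big)$$
for an absolute constant $C_1$.

If $A_1\ge200C_1$, then (20) holds as soon as $C_1+1\le\mu/200+3A_1/(20\mu)$. The right side is at least $(3A_1/1000)^{1/2}$, so a large $A_1$ works for every $\mu$. □

**Lemma 4.** *Let $0=\tau_0<\dots<\tau_J=T$, $I_j=[\tau_{j-1},\tau_j)$ and $\Lambda\le\Omega\le\Lambda^3$. Let $U^*$ be bounded, measurable, and zero on $[T,\infty)$. Then there is a ZOH input $U$, zero on $[T,\infty)$ and with at most $C(J\sqrt\Lambda+\Omega T)$ updates, with the following property. The holding error of the zero-state response to $U-U^*$ satisfies*
$$G(\tau_j)\le Ce^{5T}e^{\Lambda/\sqrt\Omega}\sum_{i\le j}|I_i|\,(\operatorname{osc}_{I_i}U^*)^2,\qquad 1\le j\le J. \tag{21}$$
*For $j=J$, the right side also bounds $G(\infty)$.*

**Proof.** Let $n_j=\lceil3\sqrt\Lambda+15\Omega|I_j|\rceil$. Let $X_j$ be the real span of the polynomials of degree less than $n_j$ and the functions $e^{-s_nt}$ with $s_n\ge-2$. By (9), $\dim X_j\le n_j+\sqrt\Lambda$. A nonzero real sum $\sum_ip_i(t)e^{\alpha_it}$ with polynomial coefficients has fewer than $\sum_i(1+\deg p_i)$ real zeros [19]. So a nonzero element of $X_j$ has fewer than $\dim X_j$ zeros.

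Let $a$ be a value of $U^*$ on $I_j$, and give $X_j$ the $L^1(I_j)$ norm. The functional $f\mapsto\int_{I_j}(U^*-a)f$ has norm $\beta\le\operatorname{osc}_{I_j}U^*$, attained at some $f_0\ne0$. By the Hahn–Banach theorem, it is represented by a function bounded by $\beta$. Attainment forces this function to equal $\beta\operatorname{sign}f_0$ almost everywhere.

Set $U=a+\beta\operatorname{sign}f_0$ on $I_j$. This gives the stated number of updates. On $I_j$, the difference $U-U^*$ is orthogonal to $X_j$ and bounded by $2\operatorname{osc}_{I_j}U^*$.

Fix $j$ and let $\eta=(U-U^*)\mathbf 1_{[0,\tau_j)}$. By causality, it suffices to bound $G(\infty)$ for the zero-state response to $\eta$. Its modes obey
$$\frac d{dt}\langle u,\phi_{s_n}\rangle=s_n\langle u,\phi_{s_n}\rangle+\phi_{s_n}(1)\eta .$$
By orthogonality, all modes with $s_n\ge-2$ vanish from time $\tau_j$ on. Hence $d$ decays at an exponential rate greater than $2$, and the identity $D\hat d=D_0\hat\eta$ from (10) extends to $\operatorname{Re}s\ge-2$.

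Take $\sigma\in[-2,-1]$ from Lemma 1, and let $s=\sigma+i\omega$ with $|\omega|\le\Omega$. On $I_i$, the function $e^{-st}$ differs from a Taylor polynomial of degree $n_i-1$ by at most
$$e^{2T}\frac{(2\Omega|I_i|)^{n_i}}{n_i!}\le e^{2T}\Big(\frac{2e}{15}\Big)^{n_i}\le e^{2T-3\sqrt\Lambda}.$$
Thus $|\hat\eta(s)|\le e^{2T-3\sqrt\Lambda}\|\eta\|_{L^1}$. We now use Plancherel's theorem and (12), splitting the integral at $|\omega|=\Omega$:
$$G(\infty)\le\int_0^\infty e^{-2\sigma t}d^2\,dt\le Ce^{4T}\big(\Omega Te^{-2\sqrt\Lambda}+e^{\Lambda/\sqrt\Omega}\big)\|\eta\|_{L^2}^2 .$$
Since $\Omega e^{-2\sqrt\Lambda}\le C$, this proves (21). □

**Theorem 1 (Sufficient number of updates).** *Under Assumption 1, let $M\ge1$ and $u[0]\in L^2(0,1)$. Then some ZOH input with at most $C(\mathcal N(\mu)+\sqrt\Lambda)$ updates on $[0,\infty)$ satisfies (6) with $b=1/4$.*

**Proof.** We may assume $M\le e^{\sqrt\Lambda}$, since the claimed count is already $O(\sqrt\Lambda)$ at that value.

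*Step 1: gaining a margin.* Hold $U=\langle\tilde k,w[0]\rangle$ on $[0,\Lambda^{-4})$. Then $d=\langle\tilde k,w[0]-w[t]\rangle$. Lemma 2, (16) and (18) give $d^2\le C\Lambda^3(F+G)$. Integrating gives $G\le C\Lambda^{-1}(F+G)$, so $8G\le F/16$. By (16) and (19),
$$e^{t/2}\|w[t]\|^2\le(1-t/64)\|w[0]\|^2\qquad(0\le t\le\Lambda^{-4}).$$
We restart the clock at $\Lambda^{-4}$. Note that $(1-\Lambda^{-4}/64)(M^2+\Lambda^{-5})\le M^2$. By homogeneity, it now suffices to achieve
$$e^{t/2}\|w[t]\|^2\le M^2+\Lambda^{-5}\quad(t\ge0)\qquad\text{when }\|w[0]\|=1. \tag{22}$$

*Step 2: the reference input.* Take $w^*$ from Lemma 3 and put $T=2T_1\le2A_1$. By (3), $\mathcal T^{-1}w^*$ solves (2) with input
$$U^*(t)=w_x^*(1,t)+\wp w^*(1,t)+\langle\tilde k,w^*[t]\rangle .$$
For $t\le T_1$ this equals $\langle\tilde k,z[t]\rangle$, so (17) applies. For $t\ge T_1$, Lemma 2 and (20) give $|U^*|+|\dot U^*|\le C\Lambda M^{1/100}$. Together with (16), these bounds yield
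$$\sup|U^*|\le C\Lambda^{3/2}M^{1/100},\qquad \int_0^\tau t^{3/2}|\dot U^*|^2dt\le C\Lambda^2M^{1/50}F(\tau)\quad(\tau\le T). \tag{23}$$

We apply Lemma 4 to $U^*$, with parameters chosen below. From now on $G$ refers to the response $w-w^*$. That response starts from zero, so (18) gives
$$e^{t/4}\|w[t]\|\le e^{t/4}\|w^*[t]\|+2G(\infty)^{1/2}. \tag{24}$$

*Step 3: the case $M\le\Lambda^4$.* Choose
$$\Omega=(10\Lambda/\ln\Lambda)^2,\qquad J=\lceil\Lambda^{5/4}\rceil,\qquad\tau_j=T(j/J)^8 .$$
Then $e^{\Lambda/\sqrt\Omega}=\Lambda^{0.1}$ and $M^{1/50}\le\Lambda^{0.08}$. Since $|I_1|\le C\Lambda^{-10}$, the first interval contributes at most $C\Lambda^{-6}$ to (21).

For $j\ge2$ we have $|I_j|\le CJ^{-1}\tau_{j-1}^{3/4}$. Therefore
$$|I_j|(\operatorname{osc}_{I_j}U^*)^2\le|I_j|^2\int_{I_j}|\dot U^*|^2dt\le CJ^{-2}\int_{I_j}t^{3/2}|\dot U^*|^2dt .$$
By (23), the intervals $I_2,\dots,I_j$ contribute at most $C\Lambda^{0.1-2.5+2.08}F(\tau_j)$ to (21). For $t\in I_j$ with $j\ge2$, concavity gives $F(\tau_j)\le2^8F(t)$. It follows that
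$$G(t)\le C\Lambda^{-6}+C\Lambda^{-1/4}F(t)\qquad(t\ge0).$$

For $t\le T_1$, the reference has zero holding error, so $G$ also describes the holding error of $w$. Then (19) gives $e^{t/2}\|w[t]\|^2\le1+C\Lambda^{-6}$. For $t\ge T_1$, (20) and (24) give $e^{t/4}\|w[t]\|\le M/2+C\Lambda^{-1/8}\le M$. This proves (22).

The number of updates is at most $C(\Lambda^{7/4}+\Lambda^2/(\mu\ln^2\Lambda))$. This is at most $C\mathcal N(\mu)$, because $\mu\le1+4\ln\Lambda$.

*Step 4: the case $\Lambda^4<M\le e^{\sqrt\Lambda}$.* Choose $J=1$ and $\Omega=(\Lambda/\ln M)^2$. By (21) and (23),
$$G(\infty)\le CM\Lambda^3M^{1/50}\le CM^{1.77}.$$
Also $e^{t/4}\|w^*[t]\|\le M^{1/100}$ for all $t$. So (24) implies (22). The number of updates is at most $C(\sqrt\Lambda+\Lambda^2/\mu^3)$, which has the required order because $\mu\ge\ln\Lambda$. □

**Remark 1.** This schedule is computed from the exact model and initial state. Its values need not be samples of the backstepping law, and we claim neither robustness nor a uniform dwell-time for it. Its role is to show that the lower bound below is sharp.

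### 3.3 A Lower Bound

Fix a degree $p\in\mathbb N$. We first prove an inequality for Toeplitz matrices of low rank. It yields a bound on the total number of updates (Proposition 1), which Theorem 2 then localizes in time.

**Lemma 5.** *Let $l\ge1$ and $n\ge2(R+2l)$ be integers. If the complex Toeplitz matrix $[\gamma_{i-j}]_{i,j=1}^n$ has rank at most $R$, then*
$$\sum_{|j|\le l}|\gamma_j|\le16^l\sum_{l<|j|<n}|\gamma_j| .$$

**Proof.** Denote the left sum by $S$ and the right sum by $E$. We may assume $S>0$. Put $\Gamma(\zeta)=\sum_{|j|\le l}\gamma_j\zeta^j$. Deleting the diagonals with $|j|>l$ changes the matrix by at most $E$ in operator norm and leaves a banded matrix.

For $|\zeta|=1$, define a unitary matrix $Z$ by $Z\mathbf e_j=\mathbf e_{j+1}$ for $j<n$ and $Z\mathbf e_n=\zeta^n\mathbf e_1$. The matrix $\Gamma(Z)$ agrees with the banded matrix outside its first $l$ and last $l$ columns. It is therefore within $E$ of a matrix of rank at most $R+2l\le n/2$. So at most $n/2$ of its singular values exceed $E$.

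These singular values are $|\Gamma(\zeta e^{2\pi ij/n})|$ for $0\le j<n$. Averaging over $\zeta$ shows that $|\Gamma|\le E$ on at least half of the unit circle. Since $|\Gamma|\le S$ on the whole circle,
$$\mathcal M:=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|\Gamma(e^{i\vartheta})|\,d\vartheta\Big)\le\sqrt{ES}.$$
Mahler's inequality [15] bounds the sum of the absolute coefficients of a polynomial of degree at most $2l$ by $2^{2l}$ times this geometric mean. Applied to $\zeta^l\Gamma(\zeta)$, it gives $S\le4^l\mathcal M\le4^l\sqrt{ES}$. □

Let $\sigma\ge1$ be a point given by Lemma 1, and take $u[0]=\phi_\sigma$. Suppose that $U$ is a held input of degree $p$ with $N$ updates in total, and that $\|w[t]\|$ is bounded. Define
$$f(s)=s^{p+1}\big[(s-\sigma)\hat U(s)-D(\sigma)\big]=\sum_{j=0}^{N-1}p_j(s)e^{-st_j}. \tag{25}$$
Here the $p_j$ are real polynomials of degree at most $p+1$, and $f(\sigma)=-\sigma^{p+1}D(\sigma)\ne0$.

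The function $e^{\sigma t}\phi_\sigma$ solves (2) with input $D(\sigma)e^{\sigma t}$. We subtract it from $u$ and apply (10). Analytic continuation then gives
$$f(s)\chi_s=s^{p+1}D(s)\big[(s-\sigma)\hat w(s)-\chi_\sigma\big],\qquad\operatorname{Re}s>0. \tag{26}$$

For $\mu^2+1\le r_0\Lambda/4$, let $\sigma(\mu)\in[\mu^2,\mu^2+1]$ be a point given by Lemma 1.

**Proposition 1.** *There is $c_0>0$ with the following property. Let $1\le\mu\le c_0\sqrt\Lambda$, $\sigma=\sigma(\mu)$ and $u[0]=\phi_\sigma$. Suppose that a held input of degree $p$ with $N$ updates keeps $\|w[t]\|$ bounded and gives*
$$\int_0^\infty e^{-\sigma t}\|w[t]\|\,dt\le e^\mu\|w[0]\|. \tag{27}$$
*Then $N\ge c\,\mathcal N(\mu)$.*

**Proof.** We have $\|w[0]\|=\|\chi_\sigma\|\le e^{\sqrt\sigma}\le e^{2\mu}$. Hence (11), (26) and (27) give, for $\sigma\le|\omega|\le\Lambda^2$,
$$\Big|\frac{f(\sigma+i\omega)}{f(\sigma)}\Big|\le C|\omega|^{p+4}e^{3\mu}\Big(e^{-c\sqrt{|\omega|}}+e^{-c\Lambda/\sqrt{|\omega|}}\Big). \tag{28}$$

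For a constant $A\ge2$, set
$$l=\lceil\mu\rceil,\qquad n=\lfloor A^{-3}\mathcal N(\mu)\rfloor,\qquad\gamma_j=\frac{f(\sigma+iA\mu j)}{f(\sigma)} .$$
By (25), every shift of $(\gamma_j)$ lies in the span of the sequences $j\mapsto j^ae^{-iA\mu t_hj}$, where $0\le a\le p+1$ and $0\le h<N$. The Toeplitz matrix of $(\gamma_j)$ therefore has rank at most $(p+2)N$.

For $l<|j|<n$, the frequency $\omega=A\mu j$ satisfies
$$\sigma\le A\mu^2\le|\omega|\le\frac{\Lambda^2}{A^2(\mu+\ln\Lambda)^2}.$$
We sum (28) over these $j$. For the first term we use $|\omega|^{p+4}e^{-c\sqrt{|\omega|}}\le Cj^{-2}e^{-c\sqrt{|\omega|}/2}$. For the second we use $|\omega|\le\Lambda^2$ and $n\le\Lambda^2$. This gives
$$\sum_{l<|j|<n}|\gamma_j|\le Ce^{3\mu}\Big(e^{-c\sqrt A\,\mu/2}+\Lambda^{2p+10}e^{-cA(\mu+\ln\Lambda)}\Big),$$
with $c,C$ independent of $A$. Fix $A$ so large that the right side is less than $16^{-2\mu}$ for all $\mu\ge1$.

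Since $\gamma_0=1$ and $l\le2\mu$, the conclusion of Lemma 5 fails. Thus $n<2((p+2)N+2l)$, and so
$$2(p+2)N\ge A^{-3}\mathcal N(\mu)-9\mu .$$
For large $\Lambda$ we have $\mu+\ln\Lambda\le2c_0\sqrt\Lambda$, whence $\mu\le4c_0^4\mathcal N(\mu)$. A small $c_0$ finishes the proof. □

**Theorem 2 (Necessary number of updates).** *Fix $p\in\mathbb N$ and let Assumption 1 hold. There are constants $c_1,c_2,\kappa>0$, depending only on $r,Q,p$, such that the following results hold for held inputs of degree $p$ and $M\ge1$.*

*R1: Let $\mu\le c_1\sqrt\Lambda$, and let $u[0]$ be a nonzero multiple of $\phi_{\sigma(\mu)}$. If $\|w[t]\|\le M\|w[0]\|$ on $[0,\kappa/\mu]$, then the input has at least $c_2\mathcal N(\mu)$ updates in $[0,\kappa/\mu)$.*

*R2: Let $0<\rho\le1$ and $\mu'=1+\ln(4M/\rho)\le c_1\sqrt\Lambda$. For any $v$ with $\|v\|\le1$, consider the initial states*
$$w[0]=v+\alpha\frac{\chi_{\sigma(\mu')}}{\|\chi_{\sigma(\mu')}\|},\qquad-1\le\alpha\le1 .$$
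*For all $\alpha$ outside an interval of length $\rho$, keeping $\|w[t]\|\le M\|w[0]\|$ on $[0,\kappa/\mu']$ requires at least $\frac12c_2\mathcal N(\mu')$ updates in $[0,\kappa/\mu')$.*

**Proof.** For R1, we may assume $u[0]=\phi_\sigma$ with $\sigma=\sigma(\mu)$. Let $\kappa\ge1$ and $T=\kappa/\mu$, and suppose that the input has $N$ updates in $[0,T)$.

From time $T$ on, replace the input by that of Theorem 1, started from $u[T]$ with overshoot $M'=e^{\kappa\mu-1}$. Since $\mathcal N(\kappa\mu)\le\mathcal N(\mu)/\kappa$, this adds at most $C(\mathcal N(\mu)/\kappa+\sqrt\Lambda)$ updates. The new trajectory is bounded. As $\sigma\ge1$ and $\sigma T\ge\kappa\mu$,
$$\int_0^\infty e^{-\sigma t}\|w[t]\|\,dt\le M(1+M'e^{-\sigma T})\|w[0]\|\le2M\|w[0]\|\le e^\mu\|w[0]\| .$$
For $c_1\le c_0$, Proposition 1 gives
$$N\ge c\,\mathcal N(\mu)-C\big(\mathcal N(\mu)/\kappa+\sqrt\Lambda\big),$$
with $c,C$ independent of $\kappa$ and $c_1$. For large $\Lambda$ we have $\sqrt\Lambda\le4c_1^3\mathcal N(\mu)$. Choosing $\kappa$ large and $c_1$ small proves R1.

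For R2, suppose that two values of $\alpha$ more than $\rho$ apart both admit fewer than $\frac12c_2\mathcal N(\mu')$ updates. The difference of the two inputs has fewer than $c_2\mathcal N(\mu')$ updates in the window. The difference of the target states starts at a multiple of $\chi_{\sigma(\mu')}$ of norm greater than $\rho$, and its norm stays at most $4M$. This contradicts R1 with overshoot $4M/\rho$. □

**Remark 2.** Take the P-CETC, P-PETC or P-STC of [1], with any admissible parameters. Once $B\|w[0]\|^2\ge2m(0)$, the guarantee (5) implies (6) with $M=\sqrt2$. Start from a sufficiently large multiple of the corresponding state in R1. The design must then generate at least $c\Lambda^2/\ln^2\Lambda$ events in an initial window of length at most $\kappa/\varepsilon$ in the original time. Its average dwell-time on that window is at most
$$C\,\frac{\varepsilon}{\lambda_{\max}^2}\ln^2\frac{\lambda_{\max}}\varepsilon .$$
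The same limit holds for any other feedback law and trigger that guarantee (5) with $m\ge0$. By R2, the obstruction is not confined to one initial direction. It concerns the transient, and says nothing about the event rate as $t\to\infty$.

### 3.4 The Optimal Count

Let $N^*(M,b)$ be the least $N$ such that, for every $u[0]\in L^2(0,1)$, some ZOH input with at most $N$ updates on $[0,\infty)$ satisfies (6).

**Theorem 3 (Optimal number of updates).** *Under Assumption 1, for all $M\ge1$ and $0\le b\le1/4$,*
$$c\Big(\frac{\Lambda^2}{\mu(\mu+\ln\Lambda)^2}+\sqrt\Lambda\Big)\le N^*(M,b)\le C\Big(\frac{\Lambda^2}{\mu(\mu+\ln\Lambda)^2}+\sqrt\Lambda\Big),$$
*where $\mu=1+\ln M$, and $c,C$ depend only on $r$ and $Q$.*

**Proof.** The upper bound is Theorem 1.

For the lower bound, first take $u[0]=\phi_{\sigma(1)}$ and a ZOH input with $N$ updates that satisfies (6). By (26), the nonzero function $f$ vanishes at every positive $s_n$. By (9), there are at least $\sqrt{r_0\Lambda}/\pi-1$ such points. By (25) with $p=0$ and the zero count in [19], $f$ has fewer than $2N$ real zeros. Hence $N^*\ge c\sqrt\Lambda$.

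If $\mu>c_1\sqrt\Lambda$, then $\mathcal N(\mu)\le c_1^{-3}\sqrt\Lambda$, and we are done. Otherwise, R1 of Theorem 2 gives $N^*\ge c_2\mathcal N(\mu)$. □

**Remark 3.** Most of this cost comes from placing the barrier on $w$. Let $\varkappa=\|\mathcal T\|\|\mathcal T^{-1}\|$. With $M=1$, the usual conversion of (6) to the plant norm gives $\|u[t]\|\le\varkappa e^{-bt}\|u[0]\|$.

Since $\mathcal T^{-1}$ is the identity plus a compact operator, its norm is at least one. So (8) and (13), with $s=r_0\Lambda/4$, give $\varkappa\ge\|\chi_s\|/\|\phi_s\|\ge e^{c\sqrt\Lambda}$. For $0<a\le1$, Theorem 1 with $M=\varkappa^a$ then yields
$$\|u[t]\|\le\varkappa^{1+a}e^{-t/4}\|u[0]\|$$
with only $Ca^{-3}\sqrt\Lambda$ updates.

## 4. Illustrative Example

Take a constant reaction coefficient and a Neumann condition at $x=0$. Then
$$\phi_s(x)=\cos\big(\sqrt{\Lambda-s}\,x\big),\qquad D(s)=q\cos\sqrt{\Lambda-s}-\sqrt{\Lambda-s}\,\sin\sqrt{\Lambda-s}.$$
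For $M=1$, the initial state in R1 of Theorem 2 is $\cos(\sqrt{\Lambda-\sigma}\,x)$ for a suitable $\sigma\in[1,2]$. Its target state is the slowly varying profile $\cosh(\sqrt\sigma x)$.

Table 1 evaluates (1) in four regimes. A polynomial overshoot saves only one logarithm. Reaching the order of the number of unstable modes requires an overshoot that is exponential in $\sqrt\Lambda$.

| Allowed overshoot $M$ | Order of $N^*(M,b)$ |
|---|---|
| fixed, including $M=1$ | $\Lambda^2/\ln^2\Lambda$ |
| $\Lambda^a$, with $a>0$ fixed | $\Lambda^2/\ln^3\Lambda$ |
| $\exp(\Lambda^a)$, with $0<a<1/2$ fixed | $\Lambda^{2-3a}$ |
| at least $\exp(\sqrt\Lambda)$ | $\sqrt\Lambda$ |

*Table 1. Optimal worst-case number of updates as $\Lambda\to\infty$, for $0\le b\le1/4$.*

We have not computed the constants or $\Lambda_0$. The results therefore give no numerical bound for the simulation in [1], where $\Lambda=2.5$.

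## 5. Conclusions

For strongly unstable plants satisfying Assumption 1, we have found the optimal worst-case number of ZOH updates under a barrier on the backstepping target state, up to constant factors. It has order $\Lambda^2/\ln^2\Lambda$ without overshoot and follows (1) in general. A different trigger, a different feedback law, or a polynomial hold of fixed degree cannot lower the order $\Lambda^2/\ln^2\Lambda$. A larger saving requires a change in the barrier, through a large overshoot or a different Lyapunov function. It remains open whether a feedback design that tolerates disturbances can attain the optimal order on bounded time intervals.
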